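# List-Decodable Regression from Batches without a Common Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable regression from batches, only an $\alpha$ fraction of the sources are genuine. Known efficient algorithms need the genuine sources to sample from one common distribution. We ask whether it is enough for them to share the regression vector, and show that it is. Every source, and even every sample, may have its own covariate and noise distribution.

For sources with condition number $\kappa$, a polynomial time algorithm uses $\tilde O(d)$ genuine batches of size $n=\Omega(\kappa/\alpha)$. It returns $O(1/\alpha)$ vectors, one of which has error $O(\kappa\sigma/\sqrt{n\alpha})$. With $\tilde O(d^q)$ genuine batches and certifiably bounded $2q$-th moments, the dependence of the batch size on $\alpha$ falls to $\alpha^{-1/q}$. These bounds improve the known $\kappa^2\log^2(1/\alpha)/\alpha$ and $\alpha^{-6/q}$ even for identical sources. They follow from a deterministic theorem, which also covers slightly perturbed worst-case covariates. A low-degree lower bound indicates that $\kappa/\alpha$ is the optimal batch size for subquadratically many batches.

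## 1 Introduction

Linear regression is often run on data pooled from many sources, each contributing far fewer samples than the dimension $d$. If most sources may be adversarial, no single estimate can be trusted, and one asks for a short list containing a good estimate [CSV17]. With one sample per source this appears to take time $d^{\mathrm{poly}(1/\alpha)}$, where $\alpha$ is the genuine fraction [DKPPS21]. Das, Jain, Kong and Sen [DJKS22] showed that batches of $\tilde\Omega(1/\alpha)$ samples per source make the problem polynomial.

Their model gives all genuine sources the same distribution. In the motivating applications, such as federated learning and sensor networks, honest sources may obey the same linear law while seeing very different inputs. This suggests a question.

> *Do batches still help if the genuine sources share only the regression vector?*

The existing methods do not answer it. They rely on the gradients of genuine batches clustering more tightly as the batch size $n$ grows. If source $b$ has second moment matrix $\Sigma_b$, its expected gradient at $w$ is proportional to $\Sigma_b(w-w^*)$. The spread of these vectors across sources does not shrink with $n$. We give a different algorithm, which never needs the gradients of two sources to be close.

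**Theorem 1 (Informal).** *Suppose an $\alpha$ fraction of the sources follow the regression vector $w^*$ with noise variance at most $\sigma^2$, each with its own well-conditioned, hypercontractive covariate distribution. Given $\tilde O(d)$ genuine batches of size $n=\Omega(1/\alpha)$, a polynomial time algorithm returns $O(1/\alpha)$ vectors. With high probability one of them is within $O(\sigma/\sqrt{n\alpha})$ of $w^*$.*

Each source fits its own regression vector using a shared regularizer. The regularizer is learned by a repeated vote in which all sources have equal influence. No batch is filtered, no gradient is clipped, and the noise level need not be known.

Sections 3 and 4 set up the problem, and Section 5 states the results. Section 6 explains the ideas, and Section 7 gives the algorithm and its analysis.

## 2 Related Work

**List-Decodable Regression.** Without batches, the algorithms of [KKK19, RY20] take time $d^{\mathrm{poly}(1/\alpha)}$. The batch problem was introduced in [DJKS22]. Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKKLP25] obtained lists of size $O(1/\alpha)$ from batches whose size is any fixed power of $1/\alpha$, for isotropic covariates with certifiably bounded moments. These two papers are the closest to ours, and both assume i.i.d. genuine samples.

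**Heterogeneous Batches.** Jain et al. [JSKDO23] study mixtures of subpopulations with different covariate distributions. There are no adversarial batches in their model, and sources within a subpopulation must have equal or nearly equal expected gradients.

**Shared Regularizers.** Charikar, Steinhardt and Valiant [CSV17] give each data point its own parameter inside a common ellipsoid of small trace, and then cluster and recenter. Kothari and Steinhardt [KS17] replace the ellipsoid by a sum-of-squares tensor. We use both ideas. The guarantees in those papers depend on the spread of the genuine gradients. Learned quadratic regularizers also appear in multi-task learning [AEP08]. Our design condition is a form of restricted strong convexity [NW11], and we verify it by the small-ball method [Men15].

**Voting.** Our votes are normalized as in Tyler's scatter estimator [Tyl87] and aggregated by online gradient ascent [Zin03]. The resulting guarantee is modelled on stable lotteries in committee selection [CJMW19]. A related notion of stability was used for fairness in federated learning [CLKLM22].

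**Condition Numbers.** Without batches and with a small outlier fraction $\epsilon$, [JLST21] relaxed the requirement $\epsilon\kappa^2\lesssim1$ to $\epsilon\kappa\lesssim1$. Adil et al. [ABCS26] give evidence that such a requirement is needed with few samples. Like theirs, our lower bound uses the hidden-direction construction of [DKS17].

## 3 Problem formulation

We receive a collection $B$ of $m$ batches. Batch $b$ consists of samples $(x_i^b,y_i^b)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$. An unknown sub-collection $G$ with $|G|\ge\alpha m$ is genuine. The other batches are arbitrary and may depend on the genuine ones.

**Distribution Assumptions.** The genuine samples are independent, but need not be identically distributed. Write $\xi_i^b=y_i^b-w^*\cdot x_i^b$. Fix an integer $q\ge1$ and parameters $\mu>0$, $K\ge1$, $\sigma\ge0$.

1. *Shared regression vector.* For each $b\in G$, $\sum_i\mathbb E[\xi_i^bx_i^b]=0$.
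2. *Each source sees every direction.* For each $b\in G$ and each unit vector $u$,
$$\frac1n\sum_i\mathbb E\Big[|x_i^b\cdot u|\,\mathbf 1\big(\|x_i^b\|\le K\sqrt d\big)\Big]\ge\sqrt\mu .$$
3. *Pooled moments are bounded.* The following polynomials in $u$ are sums of squares:
$$\|u\|^{2q}-\frac1{n|G|}\sum_{b\in G,\,i}\mathbb E(x_i^b\cdot u)^{2q},\qquad \sigma^{2q}\|u\|^{2q}-\frac1{n|G|}\sum_{b\in G,\,i}\mathbb E(\xi_i^b\,x_i^b\cdot u)^{2q}.$$

For $q=1$, Assumption 3 only says that the pooled second moment matrices of $x$ and $\xi x$ are at most $I$ and $\sigma^2I$. Assumption 2 is made for each source separately. Otherwise every source could repeat a single sample $n$ times, which is the non-batch problem.

## 4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E_G$, $\mathbb E_B$ for averages over batches. The letter $c$ denotes universal constants. Let $A_b$ be the $n\times d$ matrix with rows $x_i^b/\sqrt n$, and put
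$$f_b(w)=\frac1n\sum_i(w\cdot x_i^b-y_i^b)^2,\qquad \eta_b=\frac1n\sum_i\xi_i^bx_i^b .$$
Then
$$f_b(w^*+\Delta)-f_b(w^*)=\|A_b\Delta\|^2-2\eta_b\cdot\Delta. \tag{1}$$

Let $\mathcal Y$ be the convex set of symmetric tensors $Y\in(\mathbb R^d)^{\otimes 2q}$ whose $d^q\times d^q$ flattening is positive semidefinite with trace at most $1$. It contains $u^{\otimes2q}$ for each unit vector $u$. Each $Y\in\mathcal Y$ has nonnegative inner product with the coefficient tensor of any sum-of-squares form of degree $2q$. Define
$$h_Y(g)=\langle Y,g^{\otimes 2q}\rangle^{1/2q}\le\|g\| .$$
The second derivative of $h_Y^{2q}$ at $g$ in direction $u$ is a positive multiple of $\langle Y,(g^{\otimes(q-1)}\otimes u)^{\otimes2}\rangle\ge0$. Hence $h_Y$ is a seminorm. The tensor $Y^\circ=\frac1d\sum_je_j^{\otimes2q}\in\mathcal Y$ satisfies $h_{Y^\circ}(g)\ge\|g\|/\sqrt d$.

For families $\zeta=(\zeta_b)_{b\in G}$ and $\Delta=(\Delta_b)_{b\in G}$ of vectors in $\mathbb R^d$, define the dual pair of norms
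$$\|\zeta\|_G=\max_{Y\in\mathcal Y}\big(\mathbb E_G\,h_Y(\zeta_b)^{2q}\big)^{1/2q},\qquad \|\Delta\|_G^*=\max_{\|\zeta\|_G\le1}\mathbb E_G[\zeta_b\cdot\Delta_b].$$
For $q=1$ we have $h_Y(g)^2=g^\top Yg$, and these are the spectral and nuclear norms divided by $\sqrt{|G|}$.

## 5 Main Results

Suppose the genuine samples are i.i.d., with condition number $\kappa$ and $L4$-$L2$ hypercontractivity constant $C$. The algorithm of [DJKS22] then needs $n=\Omega(C^2\kappa^2\log^2(2/\alpha)/\alpha)$ and $\Omega(dn^2\log d)$ genuine batches. It returns $4/\alpha^2$ vectors, and its error is $O(C\kappa\sigma\log(2/\alpha)/\sqrt{n\alpha})$. For isotropic covariates with moments certifiably bounded by $Q$ and Gaussian noise, [DKKLP25] uses batches of size $O(q^2Q^{2/q}\alpha^{-6/q})$ and has error $O(qQ^{1/q}\sigma\alpha^{-3/q}/\sqrt n)$.

Our main result removes the common distribution from both.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and*
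$$n\ge\frac{c\,q\,\alpha^{-1/q}}{\mu},\qquad |G|\ge\big(64K^2d\log(2Kd)\big)^q\log(1+d^q).$$
*Given $\alpha,\mu,q$ and any $\varepsilon>0$, Algorithm 1, run with $\alpha/2$ in place of $\alpha$, takes time polynomial in the input length and $\log(1/\varepsilon)$. It returns a list $L$ of size at most $4/\alpha$ such that, with probability at least $1-2e^{-|G|/16}$,*
$$\min_{w\in L}\|w-w^*\|\le\varepsilon+\frac{c\,\sigma}{\mu}\sqrt{\frac{q\,\alpha^{-1/q}}{n}} .$$

In the two corollaries below the noise is arbitrary subject to $\mathbb E[\xi_i^b\mid x_i^b]=0$ and $\mathbb E[(\xi_i^b)^2\mid x_i^b]\le\sigma^2$. Both give lists of size $O(1/\alpha)$ in polynomial time, with failure probability $e^{-\Omega(|G|)}$.

**Corollary 3 (One distribution per source).** *Let each genuine source have its own covariate distribution, with $I/\kappa\preceq\Sigma_b\preceq I$ and $\mathbb E(x\cdot u)^4\le C(u^\top\Sigma_bu)^2$ for all $u$. If $n\ge cC\kappa/\alpha$ and $|G|\ge cCd\log^2(2Cd)$, the error is $\varepsilon+O(C\kappa\sigma/\sqrt{n\alpha})$.*

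**Corollary 4 (Perturbed worst-case covariates).** *Let $a_i^b$, for $b\in G$ and $i\in[n]$, be any fixed vectors whose average second moment matrix is at most $I$. Let $x_i^b\sim N(a_i^b,\tau^2I)$ with $0<\tau\le1$. If $n\ge c/(\tau^2\alpha)$ and $|G|\ge cd\log^2(2d)$, the error is $\varepsilon+O(\sigma/(\tau^2\sqrt{n\alpha}))$.*

In the setting of [DKKLP25], with a degree-$2q$ certificate, we may rescale the covariates by $Q^{-1/2q}$. Theorem 2 then gives batch size $O(qQ^{1/q}\alpha^{-1/q})$ and error $O(qQ^{1/2q}\sigma\alpha^{-1/2q}/\sqrt n)$. All subgaussian distributions have such certificates [DHPT25].

Randomness is used only to verify two properties of the observed data.

**Regularity Conditions.** A sub-collection $G$ is *$(\mu,r,\nu)$-regular for $w^*$* if
$$\mathbb E_G\|A_b\Delta_b\|\ge\sqrt\mu\Big(\mathbb E_G\|\Delta_b\|-\frac{\|\Delta\|_G^*}{\sqrt r}\Big)\quad\text{for every family }\Delta, \tag{R1}$$
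$$\|\eta\|_G\le\nu. \tag{R2}$$
For $q=1$, (R1) says roughly that the genuine designs cannot all miss an error matrix of rank much less than $r$ whose columns have equal norms.

**Theorem 5.** *On every input, Algorithm 1 takes time polynomial in the input length, $d^q$ and $\log(1/\varepsilon)$, and returns a list $L$ of size at most $2/\alpha$. If some $G$ with $|G|\ge\alpha m$ is $(\mu,r,\nu)$-regular for $w^*$ with $r\ge4\cdot10^5\alpha^{-1/q}$, then*
$$\min_{w\in L}\|w-w^*\|\le\max\Big\{\varepsilon,\ 2\cdot10^5\,\frac{\nu\,\alpha^{-1/2q}}{\mu}\Big\}.$$

The algorithm is deterministic, so one list serves all such pairs $(G,w^*)$. In particular it recovers every component of a mixture that meets these conditions.

Our last result concerns the batch size $\kappa/\alpha$.

**Theorem 6.** *Let $\alpha\le1/8$, $\kappa\ge1$, $n\le\kappa/(4\alpha)$ and $m\ge d/\alpha$. There are distributions $\mathsf P$ and $\mathsf Q$ on collections of $m$ batches with the following properties as $d\to\infty$.*

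1. *Under $\mathsf P$, each batch is genuine independently with probability $2\alpha$. Genuine samples are noiseless and share one randomly chosen distribution that satisfies the hypotheses of Corollary 3 with $C=3$.*
2. *A list of $\mathrm{poly}(d)$ vectors computed from half of the batches, with error at most $\alpha/(8\sqrt n)$ under $\mathsf P$, yields an efficient test between $\mathsf P$ and $\mathsf Q$.*
3. *If $mn^4k^2=o(d^2)$, every polynomial $F$ of degree at most $k$ satisfies $|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F|\le o(1)\sqrt{\mathrm{Var}_{\mathsf Q}F}$.*

**Remark.** Item 3 is the usual low-degree evidence of hardness [KWB19], and not a lower bound against all algorithms. In that sense, for fixed $\alpha,\kappa$ and $d^{2-\Omega(1)}$ batches, the batch size in Corollary 3 is optimal up to a universal constant. The hard instance has identical sources, so heterogeneity does not change the order of the threshold. For $\kappa=1$ and $n=\lfloor1/(4\alpha)\rfloor$, Theorem 10 gives a regular sub-collection with $r=\Omega(1/\alpha)$. So the same evidence applies to the condition on $r$ in Theorem 5 for $q=1$. We prove no lower bound for $q\ge2$ or for the error.

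## 6 Technical Overview

We describe the case $q=1$. Suppose we know a point $v^*$ at distance $R$ from $w^*$ and want to halve the distance.

**How batches help.** Suppose we had an ellipsoid around $v^*$ that contains $w^*$ and whose matrix has trace $O(R^2/\alpha)$. At scale $R$ it has only $O(1/\alpha)$ effective dimensions. A source with $\Omega(1/(\mu\alpha))$ samples could locate $w^*$ inside it alone, whatever the other sources look like. Condition (R1) makes this true for most genuine sources even when the ellipsoid depends on the data. In fact the ellipsoid need not contain $w^*$. It suffices that most genuine sources find in it a point that fits their own batch about as well as $w^*$ does.

**One source, one vote.** If a source prefers $w^*$ to every point of the ellipsoid, convexity gives a hyperplane separating the two. The source votes for the normal vector, scaled to have unit length in the ellipsoid's dual norm. The current ellipsoid therefore earns the same amount from each vote. A segment through $w^*$ with the same trace earns $\Omega(1/\alpha)$ times as much from each dissatisfied source. A no-regret learner earns nearly as much as any fixed segment. So for a suitable constant in the trace, few genuine sources are dissatisfied at a typical step. This argument assumes nothing about the data.

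**Recentering without branching.** In reality $v^*$ is an unknown member of a list $L$. Running the vote once per member would multiply either the list size or the complexity of the regularizer. Instead each source starts from a mixture of the members, so that its single vote is valid for all of them. The convex hull of $L$ is too large to use freely, so we penalize the variance of the mixture. Variance is concave in the mixture. It is, however, within a factor of two of the second moment about the best point of $L$, and we can enumerate that point.

## 7 Algorithm and Proof of Theorem 2

Set
$$\Lambda=\alpha^{-1/q},\quad \gamma=\frac{\mu}{40000},\quad \lambda=\frac\gamma\Lambda,\quad \delta=\frac{\gamma\varepsilon^2}{25},\quad T=16d^{2q},\quad R_0=3\max_b\sqrt{f_b(0)/\mu}.$$

**Algorithm 1 (MainAlgorithm).** Start with $L=\{0\}$. Perform the following round $\lceil\log_2(2+R_0/\varepsilon)\rceil$ times, and return $L$.

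1. Set $Y_1=0$. For $t=1,\dots,T$:
   - Let $h_t=h_{(Y_t+Y^\circ)/2}$.
   - For each $b\in B$, compute $(w_{t,b},g_{t,b})=\text{LocalFit}(b,L,h_t)$.
   - Let $M_t=\mathbb E_B\big[(g_{t,b}/h_t(g_{t,b}))^{\otimes2q}\big]$, with $0/0=0$.
   - Let $Y_{t+1}$ be the Euclidean projection of $Y_t+M_t/T$ onto $\mathcal Y$.
2. Around each of the $Tm$ points $w_{t,b}$, take the smallest closed ball containing at least $\alpha Tm/2$ of them, counted with multiplicity. Scan the balls by increasing radius, and keep each one that is disjoint from those already kept. Replace $L$ by the centers of the kept balls.

Since the kept balls are disjoint, $|L|\le2/\alpha$ throughout.

**Subroutine LocalFit$(b,L,h)$.** Let $h^*$ be the norm dual to $h$. For $v\in L$, a distribution $\pi$ on $L$ with mean $\bar\pi$, and $p\in\mathbb R^d$, define
$$\Phi_v(\pi,p)=f_b(\bar\pi+p)+\gamma\sum_{v'\in L}\pi(v')\|v'-v\|^2+7\gamma\|p\|^2,$$
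$$\psi_v(g)=\min_{\pi',p'}\big[\Phi_v(\pi',p')+2g\cdot p'\big]-h(g)^2/\lambda .$$
Find $(v,\pi,p)$ minimizing $\Phi_v(\pi,p)+\lambda h^*(p)^2$ to within $\delta$. For this $v$, find $g$ maximizing $\psi_v$ to within $\delta$. Return $w=\bar\pi+p$ and $g$.

For fixed $v$, both problems are convex programs. Since $\lambda h^*(p)^2=\max_g[2g\cdot p-h(g)^2/\lambda]$, they are Fenchel duals. All functions involved are finite, so the optimal values agree, and
$$\Phi_v(\pi,p)+\lambda h^*(p)^2\le\psi_v(g)+2\delta. \tag{2}$$

We now analyze one round under the hypotheses of Theorem 5. Let $v^*$ be the point of $L$ nearest to $w^*$, and put
$$p^*=w^*-v^*,\qquad R=\|p^*\|,\qquad a_{t,b}=\frac{g_{t,b}\cdot p^*}{h_t(g_{t,b})}.$$
Write $\mathbb E_{T,G}$ for the average over $(t,b)\in[T]\times G$. The first lemma is the guarantee of the vote.

**Lemma 7.** $\mathbb E_{T,G}[a_{t,b}^2]\le3\Lambda R^2$.

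*Proof.* Assume $R>0$, and let $U=(p^*/R)^{\otimes2q}\in\mathcal Y$. We have $h_t(g)^{2q}\ge\|g\|^{2q}/(2d^q)$ and $h_t(g)^{2q}\ge h_{Y_t}(g)^{2q}/2$. Therefore $\|M_t\|\le2d^q$ and $\langle M_t,Y_t\rangle\le2$. Projection does not increase the distance to $U$, so
$$\|Y_{t+1}-U\|^2\le\|Y_t-U\|^2-\frac2T\langle M_t,U-Y_t\rangle+\frac{4d^{2q}}{T^2}.$$
Summing over $t$ and using $\|Y_1-U\|=1$ gives
$$\frac1T\sum_t\langle M_t,U\rangle\le2+\frac12+\frac18<3 .$$
Now $\langle M_t,U\rangle=\mathbb E_B[a_{t,b}^{2q}]/R^{2q}$ and $|G|\ge\alpha m$. Hence $\mathbb E_{T,G}[a_{t,b}^{2q}]\le3R^{2q}/\alpha$, and Jensen's inequality finishes the proof. ∎

The next lemma concerns one call to LocalFit, so we drop the indices $t,b$ from its output. Put
$$\Delta=w-w^*,\qquad s=h_t^*(p),\qquad W^2=\sum_{v'}\pi(v')\|v'-w\|^2 .$$

**Lemma 8.** $\ \|A_b\Delta\|^2+\lambda s^2+\frac\gamma2W^2\le2\eta_b\cdot\Delta+\lambda a^2+19\gamma R^2+12\gamma\|\Delta\|^2+3\delta$.

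*Proof.* Let $V=\sum_{v'}\pi(v')\|v'-\bar\pi\|^2$ and $\ell=\|\bar\pi-v\|$. Then
$$\sum_{v'}\pi(v')\|v'-v\|^2=V+\ell^2,\qquad W^2=V+\|p\|^2 .$$
Some $v'\in L$ has $\|v'-\bar\pi\|^2\le V$. Replacing $v$ by $v'$ cannot lower the objective by more than $\delta$, so $\ell^2\le V+\delta/\gamma$.

In the definition of $\psi_v$, take $\pi'$ to be the point mass at $v^*$ and $p'=p^*$. Since $2g\cdot p^*-h_t(g)^2/\lambda\le\lambda a^2$, inequality (2) gives
$$f_b(w)+\gamma(V+\ell^2+7\|p\|^2)+\lambda s^2\le f_b(w^*)+\gamma\|v^*-v\|^2+7\gamma R^2+\lambda a^2+2\delta .$$
By the triangle inequality, $\|v^*-v\|\le\ell+\|p\|+(\|\Delta\|+R)$. Cauchy–Schwarz with weights $\frac23,\frac16,\frac16$ gives
$$\|v^*-v\|^2\le\tfrac32\ell^2+6\|p\|^2+12\|\Delta\|^2+12R^2 .$$
Substitute this bound and (1). The lemma follows because $V-\ell^2/2+\|p\|^2\ge W^2/2-\delta/(2\gamma)$. ∎

**Lemma 9.** *After the round, $L$ contains a point within $\max\{R/2,\ 5\nu\sqrt\Lambda/\gamma,\ \varepsilon\}$ of $w^*$.*

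*Proof.* Let $\rho=\max\{R/10,\ \nu\sqrt\Lambda/\gamma,\ \varepsilon/5\}$. For each pair $(t,b)\in[T]\times G$, define
$$\theta=\min\{1,\rho/\|\Delta\|\},\qquad D=\theta\Delta,\qquad z=\theta\sqrt{s^2/\Lambda+W^2/2}.$$
Let $Z_t^2=\mathbb E_G[z^2]$, $Z^2=\mathbb E_{T,G}[z^2]$ and $S^2=\mathbb E_{T,G}\|A_bD\|^2$. Multiplying Lemma 8 by $\theta^2\le1$ gives
$$\|A_bD\|^2+\gamma z^2\le2|\eta_b\cdot D|+\lambda a^2+19\gamma R^2+12\gamma\rho^2+3\delta. \tag{3}$$

*The truncated errors have small dual norm.* Fix $t$ and a family $\zeta$ with $\|\zeta\|_G\le1$. For $v'\in L$, let $u_{v'}$ be a unit vector along $v'-w^*$. We have
$$\Delta=\sum_{v'}\pi(v')(v'-w^*)+p,\qquad \sum_{v'}\pi(v')\|v'-w^*\|\le W+\|\Delta\| .$$
Since $\theta W\le\sqrt2z$, $\theta\|\Delta\|\le\rho$ and $\theta s\le\sqrt\Lambda z$, it follows that
$$|\zeta_b\cdot D|\le(\sqrt2z+\rho)\max_{v'}|\zeta_b\cdot u_{v'}|+\sqrt\Lambda\,z\,h_t(\zeta_b).$$
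By the definition of $\|\zeta\|_G$, each of $h_t(\zeta_b)^{2q}$ and $(\zeta_b\cdot u_{v'})^{2q}$ has average at most $1$ over $G$. So the maximum over $v'$ has root mean square at most $|L|^{1/2q}\le\sqrt{2\Lambda}$. Cauchy–Schwarz now gives
$$\mathbb E_G|\zeta_b\cdot D_{t,b}|\le3\sqrt\Lambda\,(Z_t+\rho). \tag{4}$$
In particular $\|(D_{t,b})_b\|_G^*\le3\sqrt\Lambda(Z_t+\rho)$.

*Half of the genuine fits are close.* By (R2) and (4),
$$\mathbb E_{T,G}|\eta_b\cdot D|\le3\nu\sqrt\Lambda(Z+\rho)\le3\gamma\rho(Z+\rho).$$
Average (3), using Lemma 7, $R\le10\rho$ and $\delta\le\gamma\rho^2$:
$$S^2+\gamma Z^2\le6\gamma\rho(Z+\rho)+22\gamma R^2+15\gamma\rho^2\le6\gamma\rho Z+2221\gamma\rho^2 .$$
Thus $S^2+\gamma(Z-3\rho)^2\le2230\gamma\rho^2$. This gives $S\le48\sqrt\gamma\rho=0.24\sqrt\mu\rho$ and $Z\le51\rho$. Apply (R1) to $(D_{t,b})_b$ for each $t$ and average:
$$\mathbb E_{T,G}\|D\|\le\frac S{\sqrt\mu}+\frac{3\sqrt\Lambda(Z+\rho)}{\sqrt r}\le0.24\rho+\frac{156\rho}{\sqrt{4\cdot10^5}}\le\frac\rho2 .$$
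We have $\|D\|=\rho$ whenever $\|\Delta\|>\rho$. So at least $T|G|/2\ge\alpha Tm/2$ of the points $w_{t,b}$ lie within $\rho$ of $w^*$.

*Clustering.* The ball around any such point has radius at most $2\rho$. It is either kept or meets a kept ball of no larger radius. Hence some kept center lies within $5\rho$ of $w^*$. ∎

*Proof of Theorem 5.* We first bound the initial distance. The constant family $\Delta_b=w^*$ has $\|\Delta\|_G^*\le\|w^*\|$. So (R1) gives $\mathbb E_G\|A_bw^*\|\ge\sqrt\mu\|w^*\|/2$, and (R2) gives $|\mathbb E_G[\eta_b\cdot w^*]|\le\nu\|w^*\|$. By (1) with $\Delta=-w^*$,
$$\mu\|w^*\|^2/4\le\max_bf_b(0)+2\nu\|w^*\| .$$
Hence $\|w^*\|\le\max\{R_0,16\nu/\mu\}$. The error bound follows from Lemma 9 by induction over the rounds.

Each round solves $O(Tm|L|)$ convex programs to additive accuracy $O(\delta)$ and computes $T$ projections, which are semidefinite programs. The slack in Lemma 7 allows each projection to be replaced by a point of $\mathcal Y$ within $1/(100T)$ of it. Every fit satisfies $7\gamma\|p\|^2\le\max_{v\in L}f_b(v)+\delta$, so the bit length of the list entries grows only additively, by a polynomial amount per round. The ellipsoid method therefore gives the stated running time. ∎

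*Proof of Theorem 2.* By Theorem 10 in Appendix A, with the stated probability some $G'\subseteq G$ with $|G'|\ge\alpha m/2$ is regular with $r=\mu n/(1152q)$ and $\nu=15\sigma\sqrt{q/n}$. Apply Theorem 5 to $G'$ with $\alpha/2$ in place of $\alpha$, and note that $d^q\le m$. ∎

## A Regularity conditions

Throughout this appendix $H^2=64K^2\log(2Kd)\ge36$, and $\epsilon_i$, $\epsilon_i^b$ are independent uniform signs.

**Theorem 10.** *Suppose Assumptions 1–3 hold and $|G|\ge(H^2d)^q\log(1+d^q)$. With probability at least $1-2e^{-|G|/16}$, some $G'\subseteq G$ with $|G'|\ge|G|/2$ is $\big(\mu,\ \mu n/(1152q),\ 15\sigma\sqrt{q/n}\big)$-regular for $w^*$.*

### A.1 Auxiliary lemmas

The first lemma is a sum-of-squares Khintchine inequality. A version for i.i.d. sums appears in [DKKLP25].

**Lemma 11.** *For $Y\in\mathcal Y$ and $z_1,\dots,z_n\in\mathbb R^d$,*
$$\mathbb E\,h_Y\Big(\frac1n\sum_i\epsilon_iz_i\Big)^{2q}\le\Big(\frac qn\Big)^q\frac1n\sum_ih_Y(z_i)^{2q}.$$

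*Proof.* Expand $\langle Y,(\sum_i\epsilon_iz_i)^{\otimes2q}\rangle$ and take expectations. The surviving terms are those in which each index occurs an even number of times. Each is nonnegative and respects at least one of the $(2q-1)!!\le q^q$ pairings of the positions. So the expectation is at most
$$q^q\sum_{i_1,\dots,i_q}\big\langle Y,z_{i_1}^{\otimes2}\otimes\dots\otimes z_{i_q}^{\otimes2}\big\rangle .$$
The form $\frac1q\sum_jt_j^{2q}-\prod_jt_j^2$ is a sum of squares [Hur91]. Setting $t_j=z_{i_j}\cdot u$ bounds each summand by $\frac1q\sum_jh_Y(z_{i_j})^{2q}$. The total is at most $q^qn^{q-1}\sum_ih_Y(z_i)^{2q}$. Divide by $n^{2q}$. ∎

**Lemma 12.** *Let $|G|$ be as in Theorem 10, and let $\zeta_b$, $b\in G$, be independent. Suppose $\|\zeta_b\|\le Hs\sqrt d$ almost surely and $\mathbb E\,\mathbb E_G\,h_Y(\zeta_b)^{2q}\le s^{2q}$ for each $Y\in\mathcal Y$. Then $\mathbb E\|\zeta\|_G^{2q}\le3s^{2q}$.*

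*Proof.* Assume $s>0$. Let $\ell=(H^2s^2d)^q$ and $N_b=\zeta_b^{\otimes q}(\zeta_b^{\otimes q})^\top/\ell$. Since $0\preceq N_b\preceq I$, we have $\log\mathbb Ee^{N_b}\preceq2\,\mathbb EN_b$.

Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_jX_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{X_j})$ [Tro12, Lemma 3.4]. Apply this to the $N_b$ and the constant matrix $-2\sum_b\mathbb EN_b$. It shows that $N=\sum_b(N_b-2\,\mathbb EN_b)$ satisfies $\mathbb E\operatorname{tr}e^N\le d^q$. By Jensen's inequality, $\mathbb E\max\{\lambda_{\max}(N),0\}\le\log(1+d^q)$. Finally, pairing $N$ with $Y\in\mathcal Y$ gives
$$\|\zeta\|_G^{2q}\le2s^{2q}+\frac{\ell}{|G|}\max\{\lambda_{\max}(N),0\}.$$
Take expectations. ∎

### A.2 Proof of Theorem 10

Let $s=\sqrt{q/n}$.

**The design.** Put $\bar x_i^b=x_i^b\,\mathbf 1(\|x_i^b\|\le K\sqrt d)$ and $\zeta_b=\frac1n\sum_i\epsilon_i^b\bar x_i^b$. By Lemma 11 and Assumption 3, $\mathbb E\,\mathbb E_Gh_Y(\zeta_b)^{2q}\le s^{2q}$ for each $Y\in\mathcal Y$.

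Split $\zeta_b=\zeta_b'+\zeta_b''$, where $\zeta_b'=\zeta_b\mathbf 1(\|\zeta_b\|\le Hs\sqrt d)$. Lemma 12 gives $\mathbb E\|\zeta'\|_G\le\sqrt3s$. Hoeffding's inequality in Hilbert space [Pin94] gives
$$\Pr\big[\|\zeta_b\|>Hs\sqrt d\big]\le2e^{-qH^2/(2K^2)} .$$
Lemma 11 with $2q$ in place of $q$ and $Y=Y^\circ$ gives $\mathbb E\|\zeta_b\|^{4q}\le(2K^2d^2s^2)^{2q}$. By Cauchy–Schwarz,
$$\mathbb E\|\zeta_b''\|^{2q}\le\sqrt2\,(2K^2d^2s^2)^qe^{-qH^2/(4K^2)}\le s^{2q}.$$
Since $h_Y\le\|\cdot\|$, we get $\mathbb E\|\zeta''\|_G\le s$, and so $\mathbb E\|\zeta\|_G\le3s$.

Now consider the nonnegative random variable
$$\Gamma=\sup_{\|\Delta\|_G^*\le1}\ \mathbb E_G\Big[\frac1n\sum_i\big(\mathbb E|\bar x_i^b\cdot\Delta_b|-|\bar x_i^b\cdot\Delta_b|\big)\Big].$$
Symmetrization and the contraction principle [LT91, Chapter 4] give
$$\mathbb E\Gamma\le2\,\mathbb E\sup_{\|\Delta\|_G^*\le1}\mathbb E_G[\zeta_b\cdot\Delta_b]=2\,\mathbb E\|\zeta\|_G\le6s .$$
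So $\Gamma\le24s$ except with probability $1/4$. Since $\|A_b\Delta_b\|\ge\frac1n\sum_i|\bar x_i^b\cdot\Delta_b|$, Assumption 2 then yields
$$\mathbb E_G\|A_b\Delta_b\|\ge\sqrt\mu\,\mathbb E_G\|\Delta_b\|-24s\|\Delta\|_G^*\quad\text{for all }\Delta. \tag{5}$$

**The noise.** By Assumption 1, $\mathbb E\eta_b=0$. Symmetrization, Lemma 11 and Assumption 3 give $\mathbb E\,\mathbb E_Gh_Y(\eta_b)^{2q}\le(2\sigma s)^{2q}$ for each $Y\in\mathcal Y$.

Call $b$ *heavy* if $\|\eta_b\|>2H\sigma s\sqrt d$. Taking $Y=Y^\circ$ shows that the expected fraction of heavy batches is at most $1/36$. So at most a quarter are heavy, except with probability $1/9$. Let $\bar\eta$ be $\eta$ with the heavy entries set to zero. By Lemma 12 and Markov's inequality, $\|\bar\eta\|_G\le10\sigma s$ except with probability $3/25$.

**Amplification.** Let $\mathcal E$ be the set of genuine datasets that satisfy (5) and both noise bounds. Then $\Pr[\mathcal E]\ge1/2$. For the Hamming distance on a product of $|G|$ probability spaces, McDiarmid's inequality [McD89] gives
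$$\Pr[\mathcal E]\cdot\Pr[\mathrm{dist}(\cdot,\mathcal E)\ge j]\le e^{-j^2/|G|}.$$
Thus, with probability at least $1-2e^{-|G|/16}$, the observed data agree with some dataset in $\mathcal E$ on three quarters of the batches. Let $G'$ consist of the agreeing batches that are not heavy. Then $\beta=|G'|/|G|\ge1/2$.

Restricting a family from $G$ to $G'$ multiplies its norm by at most $\beta^{-1/2q}\le\sqrt2$. This gives (R2) on $G'$ with $\nu=15\sigma s$. By duality, a family $\Delta$ on $G'$, extended by zeros, has $\|\Delta\|_G^*\le\sqrt2\beta\|\Delta\|_{G'}^*$. Substitute it into (5) for the dataset in $\mathcal E$, and divide by $\beta$. This gives (R1) on $G'$ with $r=\mu/(24\sqrt2s)^2=\mu n/(1152q)$. ∎

## B Proofs of the corollaries

In both cases $q=1$, and Assumption 1 is immediate.

*Proof of Corollary 3.* Assumption 3 is also immediate. Fix $b$ and a unit vector $u$, and let $\omega^2=u^\top\Sigma_bu\ge1/\kappa$. Hölder's inequality and hypercontractivity give $\mathbb E|x\cdot u|\ge\omega/\sqrt C$. Since $\mathbb E\|x\|^2\le d$, the Cauchy–Schwarz and Markov inequalities give $\mathbb E[|x\cdot u|\mathbf 1(\|x\|>K\sqrt d)]\le\omega/K$. So Assumption 2 holds with $K=2\sqrt C$ and $\mu=1/(4C\kappa)$. ∎

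*Proof of Corollary 4.* At least half of the genuine batches satisfy $\frac1n\sum_i\|a_i^b\|^2\le2d$. Treat the others as adversarial. The pooled second moment matrix of the remaining covariates is at most $3I$.

In each remaining batch, at least half of the indices have $\|a_i^b\|\le2\sqrt d$. For these indices $\Pr[\|x_i^b\|>6\sqrt d]\le1/16$, while $\Pr[|x_i^b\cdot u|\ge\tau/2]\ge0.6$ for every unit $u$. So the left side of Assumption 2 with $K=6$ is at least $\tau/8$. Divide all samples by $\sqrt3$ and apply Theorem 2 with $\mu=\tau^2/192$. ∎

## C Proof of Theorem 6

Write a batch as $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$. Under both distributions the labels are independent uniform signs. Under $\mathsf Q$, the covariates are independent standard Gaussian vectors.

Under $\mathsf P$, draw one uniformly random unit vector $u$. Independently for each batch, set $X=zu^\top+N(I-uu^\top)$. Here $N$ is a standard Gaussian matrix, and given $y$,
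$$z\sim2\alpha\,\delta_{y/\sqrt\kappa}+2\alpha\,\delta_{-y/\sqrt\kappa}+(1-4\alpha)\,\mathcal N\Big(0,\frac{I-4\alpha yy^\top/\kappa}{1-4\alpha}\Big).$$
The last covariance matrix lies between $0$ and $2I$, because $4\alpha n\le\kappa$ and $\alpha\le1/8$. Given $y$, the vector $z$ is symmetric with identity covariance.

**Item 1.** Batches from the first component consist of i.i.d. samples with $y_i=w^*\cdot x_i$, where $w^*=\sqrt\kappa u$. Their covariance is $I-(1-1/\kappa)uu^\top$. Every projection of $x_i$ is a scaled sign plus an independent Gaussian, so $C=3$.

**Item 2.** Say that $w$ *fits* a batch if all $n$ residuals are at most $\alpha/4$ in absolute value. The test accepts if some listed vector fits an $\alpha$ fraction of the unused batches.

Under $\mathsf P$, Chebyshev's inequality shows that a vector within $\alpha/(8\sqrt n)$ of $w^*$ fits a genuine batch with probability at least $3/4$. It therefore fits a random batch with probability at least $3\alpha/2$. Under $\mathsf Q$, a fixed vector fits a batch with probability at most $\alpha/4$, since every centered Gaussian density is at most $1/2$ outside $[-1/2,1/2]$. As $\alpha m\ge d$, Chernoff and union bounds finish the argument.

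**Item 3.** Let $\mathrm{He}_j(z)=\mathbb E_g(z+\mathrm ig)^{\otimes j}$ be the Hermite tensor, where $g$ is standard Gaussian. Put $T_j(y)=\mathbb E[\mathrm{He}_j(z)\mid y]$. Then $T_1=T_2=T_3=0$. The coordinates of $z$ and $g$ are $O(1)$-subgaussian, so
$$\frac{\|T_j(y)\|^2}{j!}\le\frac{\big(\mathbb E[\,\|z+\mathrm ig\|^j\mid y]\big)^2}{j!}\le(cn)^j .$$
The components of $X$ orthogonal to $u$ are standard Gaussian. Hence $\mathbb E[\mathrm{He}_j(X)\mid y,u]=T_j(y)\otimes u^{\otimes j}$.

Expand $F$ in Hermite polynomials of the covariates, with coefficients depending on the labels. The labels have the same law under $\mathsf P$ and $\mathsf Q$, so the degree-zero term cancels. Let $u'$ be an independent copy of $u$. Cauchy–Schwarz gives
$$\frac{(\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F)^2}{\mathrm{Var}_{\mathsf Q}F}\le\sum_{t=1}^k\mathbb E(u\cdot u')^t\sum_{j_1+\dots+j_m=t}\ \prod_{b}\frac{\mathbb E_y\|T_{j_b}(y)\|^2}{j_b!}.$$
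Only tuples whose nonzero entries are all at least $4$ contribute, and there are at most $2^tm^{t/4}$ of them. Also $0\le\mathbb E(u\cdot u')^t\le(t/d)^{t/2}$. The right side is therefore at most
$$\sum_{t\ge4}\Big(2cn\,m^{1/4}\sqrt{k/d}\Big)^t,$$
which is $o(1)$ when $mn^4k^2=o(d^2)$. ∎
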